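# Corrupted Experts and the Order of the Past: Lower Bounds for FTRL-Style and Order-Blind Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider prediction with $K$ experts over $T$ rounds, where the observed losses of each expert may differ from its true losses by at most $C$ in total. When the best expert has true loss at most $L$, the known regret bounds for exponential weights contain the products $\sqrt{CL\log K}$ (known $C$) and $C\sqrt L$ (unknown $C$). We prove that such products are unavoidable for two large classes of learners.

A learner is *tie-respecting* if experts with equal cumulative observed loss receive equal probability. This includes follow-the-regularized-leader (FTRL) with any symmetric, strictly convex regularizer and any adaptive tuning. For $K\ge16T^2$ and $\ln K\le R\ll L\le T$, uncorrupted regret at most $R$ forces corrupted regret $\Omega(\min\{T,CL\log K/R\})$. For known $C\ge1$ and $T\ge L+C\log_2K$, fixed-rate exponential weights is therefore optimal in this class up to a constant.

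A learner is *order-blind* if it is an arbitrary function of the multiset of past observations. For the same $C$ and $T$, and $K\ge\sqrt L$, no such learner improves on the exponential-weights bound by more than a factor $O(\sqrt{\log L})$. Learners outside the two classes can pay for corruption additively, so both classes are polynomially suboptimal.

## 1 Introduction

Many standard algorithms for learning from expert advice (Cesa-Bianchi & Lugosi, 2006) reduce the past to a table of cumulative losses. The benchmark does not depend on the order of the rounds, and in the classical problem a learner can discard that order and remain optimal. We examine whether this is still true when the observations are corrupted.

In the model of Papagiannis et al. (2025), the learner sees noisy losses and is charged true ones. For each expert, the two differ by at most $C$ in total, a constraint that also ignores order. If some expert has zero true loss and $C\ge1$ is known, the minimax risk is $\Theta(C\log K)$. Anonymous (2026) showed that the Exponentially Weighted Average (EWA) algorithm attains this risk with a suitable fixed learning rate.

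Three further results of Anonymous (2026) are our starting point.

- If the best expert has true loss at most $L$, tuned EWA has regret $O(\sqrt{CL\log K}+C\log K)$ (their Theorem 4).
- If $C$ and $L$ are unknown, a doubling version of EWA has a regret bound containing the larger term $C\sqrt{L+C}$ (their Theorem 5).
- Even for $L=0$, the self-confident EWA of Auer et al. (2002) has risk $\Omega(C^\beta)$ for every $\beta<3/2$ (their Theorem 2).

The first two results come without matching lower bounds. The third concerns one regularizer and a restricted family of schedules. This raises the following question.

> *Can a better learning-rate schedule, a better regularizer, or a richer unordered summary of the past remove the product between the corruption budget and the loss of the best expert?*

**Summary of results.** The answer is negative once the number of experts and the horizon are large enough. Let $R$ bound the regret of a learner on uncorrupted sequences whose best expert has loss at most $L$, where $\ln K\le R\le L/10^4$ and $L\le T$. Theorem 1 shows that, for $K\ge16T$, every tie-respecting learner has corrupted regret

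$$\Omega\Big(\min\Big\{T,\ \frac{CL}{R}\,\ln\frac KT\Big\}\Big).$$

The learning rates need not be monotone or smooth, and may depend on the entire history. Theorem 2 gives a similar trade-off for order-blind learners when $R\ge\sqrt{L\ln K}$. It loses a logarithmic factor and an additive $2R$, but needs only about $L/R$ experts.

These trade-offs account for all three results above (Corollaries 1 and 2). For comparison, Proposition 1 gives a simple order-dependent learner with regret $O(\sqrt{L\log K}+(C+1)\log(e+C)\log K)$, without knowledge of $C$ or $L$. For example, take $C=\sqrt T$, $L=T/2$ and $K=16T^2$. Every learner in either class has regret $\Omega(T^{3/4})$, while $\tilde O(\sqrt T)$ is achievable.

**Highlights.** In the parameter ranges of Corollaries 1 and 2, which require a long horizon and $K\ge16T^2$, we show that:

(i) the known-$C$ regret bound of Anonymous (2026) is optimal up to a constant among tie-respecting learners;

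(ii) no tie-respecting learner can keep the uncorrupted guarantee of their unknown-$C$ bound and improve its $C\sqrt L$ term;

(iii) every tie-respecting learner with the optimal uncorrupted small-loss bound has realizable risk $\Omega(C^{3/2}\sqrt{\log K})$.

Statements (i) and (iii) also hold for order-blind learners up to logarithmic factors, with far fewer experts.

### 1.1 Other related works

The closest lower bounds are those for constant-rate EWA in Papagiannis et al. (2025) and for adaptive EWA in Anonymous (2026). We reuse their idea of corrupting a succession of temporary leaders. From their $\Omega(C\log K)$ bound we borrow the device of corrupting an expert only in the stage that eliminates it.

Our main task is to keep the learner from profiting from the changes of leader. Gofer & Mansour (2016) and Guzmán et al. (2021) bound such profits for FTRL, for a fixed regularizer and in terms of the variation of the regularizers, respectively. Our learners need not have a regularizer at all. Schneider & Vodrahalli (2024) prove that order matters for stationary learners that recall only a bounded window. Our order-blind learners recall every observation.

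Additive dependence on corruption can be obtained by other means. Asi et al. (2026) achieve $\tilde O(\sqrt T)$ regret while following only polylogarithmically many distinct experts. Running their algorithm on the noisy losses gives true regret $\tilde O(\sqrt T+C)$. Proposition 1 is a short, horizon-free counterpart. It adapts the amortized bonuses of Jin et al. (2023) and, like Asi et al., uses accumulated negative regret to pay for greater caution.

The rate $\sqrt{CT\log K}$ is familiar from experts with switching cost $C$ (see Altschuler & Talwar, 2018), where it applies to all learners. In the corrupted stochastic model of Amir et al. (2020), which uses a per-round supremum budget, FTRL does pay only additively.

## 2 Problem formulation and preliminaries

Fix $K\ge2$ and $T$. Nature chooses true and noisy losses $\ell_t,\tilde\ell_t\in[0,1]^K$ satisfying

$$\sum_{t=1}^T|\ell_t[k]-\tilde\ell_t[k]|\le C\qquad\text{for all }k\in[K].\tag{1}$$

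A learner is a sequence of maps $\hat p_t=\Phi_t(\tilde\ell_1,\dots,\tilde\ell_{t-1})\in\Delta([K])$, where $\hat p_t$ is the law of the expert it follows in round $t$. The maps may be designed with knowledge of all parameters. For a given learner, define

$$\mathsf{Reg}(L,C):=\sup\Big\{\sum_{t=1}^T\langle\hat p_t,\ell_t\rangle-\min_k\sum_{t=1}^T\ell_t[k]\Big\},$$

where the supremum is over sequences satisfying (1) and $\min_k\sum_t\ell_t[k]\le L$. This quantity is nondecreasing in both arguments. We call $\mathsf{Reg}(L,0)$ the *clean regret* and $\mathsf{Reg}(0,C)$ the *risk*. Write $\tilde L_t(k):=\sum_{s\le t}\tilde\ell_s[k]$. The letter $c$ denotes a positive absolute constant.

**Definition 1.** A learner is *tie-respecting* if $\tilde L_{t-1}(j)=\tilde L_{t-1}(k)$ implies $\hat p_t[j]=\hat p_t[k]$. It is *order-blind* if each $\Phi_t$ is invariant under permutations of its $t-1$ arguments.

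The first class contains every rule
$$\hat p_t=\arg\min_p\{\langle p,\tilde L_{t-1}\rangle+\psi_t(p)\},$$
where $\psi_t$ is strictly convex, symmetric in the experts, and chosen arbitrarily from the history. In particular, it contains $\hat p_t[k]\propto\exp(-\eta_{t-1}\tilde L_{t-1}(k))$ with any adaptive rates.

The second class contains all rules $\hat p_t=F_t(\tilde L_{t-1})$, Bayesian predictors with exchangeable priors, and any batch algorithm applied to a uniformly shuffled history. Fixed-rate EWA and self-confident EWA belong to both classes.

We use two known bounds. By Anonymous (2026, Theorem 4), EWA with fixed rate $\eta$ satisfies

$$\mathsf{Reg}(L,C)=O\Big(\frac{\ln K}{\eta}+\eta(C+1)(L+C)+(C+1)\ln K\Big).\tag{2}$$

Also, if $C,L\ge1$ and $T\ge L+C\log_2K$, every learner satisfies

$$\mathsf{Reg}(L,C)\ge c\big(\sqrt{L\ln K}+C\ln K\big).\tag{3}$$

The second term of (3) is Lemma 2 of Anonymous (2026). The first is the classical $\Omega(\sqrt{n\ln K})$ bound for $n=\lfloor L\rfloor\ge\log_2K$ clean rounds (see Ben-David et al., 2009). For smaller $L$, the second term dominates.

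Both of our constructions first choose the noisy losses and then decide where to hide the corruption.

**Lemma 1 (Marking).** *Let $L\le T$, and fix a learner, an expert $k^*$, and a noisy sequence with entries in $[0,L/(2T)]$. Mark a set of pairs $(t,k)$ with $k\ne k^*$, so that each expert is marked at most $B$ times. Put*
$$\rho:=\sum_t\langle\hat p_t,\tilde\ell_t\rangle-\tilde L_T(k^*),\qquad M:=\sum_{(t,k)\text{ marked}}\hat p_t[k],\qquad\delta:=\min\Big\{\frac12,\frac CB\Big\}.$$
*Then $\mathsf{Reg}(L,0)\ge\rho$ and $\mathsf{Reg}(L,C)\ge\rho+\delta M$. If $C\ge L$, then also $\mathsf{Reg}(0,C)\ge\delta M$.*

*Proof.* For the first claim, take $\ell=\tilde\ell$. For the second, add $\delta$ to the true loss at every marked pair. The losses stay in $[0,1]$, condition (1) holds, and $k^*$ has total loss at most $L/2$. The predictions do not change, since the observations do not change. For the third claim, additionally set all true losses of $k^*$ to zero, which uses at most $L/2$ of its budget. □

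## 3 Main results

We prove the two lower bounds, derive their consequences for known and unknown $C$, and then exhibit a learner that avoids them.

### 3.1 Fundamental limits of tie-respecting learners

A learner that follows a rising expert earns negative noisy regret, which may offset the cost of corruption. To prevent this, we arrange that each rising expert is tied with a falling one.

**Theorem 1 (Tie-respecting lower bound).** *Let $K\ge16T$, $L\le T$ and $\ln K\le R\le L/10^4$. If a tie-respecting learner satisfies $\mathsf{Reg}(L,0)\le R$, then for every $C>0$,*
$$\mathsf{Reg}(L,C)\ \ge\ c\min\Big\{T,\ \frac{CL}{R}\ln\frac KT\Big\}.$$
*If $C\ge L$, the same lower bound holds for $\mathsf{Reg}(0,C)$.*

*Proof.* **Construction.** Set
$$\varepsilon:=\frac{L}{4T},\qquad m:=\Big\lfloor\log_2\frac KT\Big\rfloor-3,\qquad h:=\Big\lceil\frac{3R}{\varepsilon m}\Big\rceil.$$
Then $m\ge1$, $m\ge\frac15\log_2(K/T)$ and $2^m\le K/(8T)$. Since $R\ge m\ln2$ and $\varepsilon\le1/4$, we have $R/(\varepsilon m)>2$. Therefore
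$$\frac{3R}{\varepsilon}\le mh\le\frac{4R}{\varepsilon}\le\frac{T}{625}.\tag{4}$$

The *height* of expert $k$ after round $t$ is $t-\tilde L_t(k)/\varepsilon$. A noisy loss of $0$, $\varepsilon$ or $2\varepsilon$ makes an expert move up by one, stay, or move down by one. Experts at equal heights receive equal probabilities. An expert is *fresh* if it has never moved.

We maintain a counter $Y$, initially $0$, and $2^j$ *tracks* of class $j$ for each $j=0,\dots,m-1$. A track of class $j$ has *apex* $A=Y-jh$. It is empty if $A\le0$. Otherwise it has one position for each integer $i$ with $|i|<A$, and position $i$ holds one expert, at height $A-|i|$. The heights along a track are thus $1,2,\dots,A,\dots,2,1$. Different tracks hold different experts, and all experts outside the tracks have height $0$.

Round $t$ is of one of two types, according to the total probability that $\hat p_t$ gives to experts of positive height.

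- *Lift*, if this probability is less than $1/2$. Increase $Y$ by one. Every expert on a track moves up and keeps its position. Each track acquires at most two new positions, at height $1$, and fresh experts move up to fill them.
- *Circulation*, otherwise. On each nonempty track, the expert at position $i$ advances to $i+1$. It moves up if $i<0$ and down if $i\ge0$. The last expert reaches height $0$ and leaves permanently. A fresh expert moves up into the first position.

All other experts stay. Since $\hat p_t$ is determined by the noisy past, these rules define a fixed sequence. Each round uses fewer than $2\cdot2^m\le K/(4T)$ fresh experts, so at least $K/2$ experts remain fresh throughout.

**Properties of the construction.** Define the learner's *gain* by $g_t:=1-\langle\hat p_t,\tilde\ell_t\rangle/\varepsilon$. It equals the probability of the experts moving up minus that of the experts moving down. Call an expert *exposed* in a circulation round if it starts that round at a position with $|i|<h$. We claim:

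(P1) $g_t\le\frac12+\frac1{2T}$ in a lift, and $g_t\le\frac1{2T}$ in a circulation.

(P2) After every round, $1\le Y\le mh$, and the noisy regret against the expert at the apex of the class-$0$ track is nonnegative.

(P3) Each expert is exposed at most $2h$ times. In each circulation, the exposed experts have total probability at least $1/6$.

For (P1), at least $K/2$ experts are tied at height $0$, so each has probability at most $2/K$. The fresh experts that move up therefore contribute at most $1/(2T)$ to $g_t$. In a lift, the positive heights contribute less than $1/2$.

In a circulation, fix a height $y\ge1$. A track with apex above $y$ has one rising and one falling expert at that height. A track with apex $y$ has one falling expert there. All these experts have the same probability, so height $y$ contributes at most $0$. This proves (P1).

For (P2), the first round is a lift, so $Y\ge1$. After round $t$, there have been exactly $Y$ lifts, and the expert at the class-$0$ apex has height $Y$. By (P1), the noisy regret against it is
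$$\varepsilon\Big(Y-\sum_{s\le t}g_s\Big)\ \ge\ \frac{\varepsilon(Y-1)}2\ \ge\ 0.$$
Pad this prefix with zero loss vectors and regard it as a clean sequence. All experts have loss at most $L/2$, so the displayed regret is at most $R$. Hence $Y\le2R/\varepsilon+1\le mh$, by (4).

For (P3), a circulation increases the position of every expert on a track, and a lift preserves it. An expert is therefore exposed at most $2h-1$ times.

Now fix a height $1\le y\le Y$ and put $j:=\lfloor(Y-y)/h\rfloor$. By (P2), $j\le m-1$. The tracks reaching height $y$ are exactly those of classes $0,\dots,j$. Class $j$ has at least $2^j$ experts at this height, and they are exposed, since their positions satisfy $|i|=Y-jh-y<h$. The other classes have at most $2(2^j-1)$ experts there.

Thus at least a third of the experts at each positive height are exposed. They carry at least a third of the probability at that height. In a circulation, the positive heights have total probability at least $1/2$, which proves (P3).

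**Deriving the lower bound.** Let $k^*$ be the expert at the class-$0$ apex after round $T$. Mark every other expert whenever it is exposed. By (P2) and (4), there are at least $T/2$ circulations. Hence (P3) and (4) give
$$M\ \ge\ \frac T{12}-2h\ \ge\ \frac T{24}.$$
Also $\rho\ge0$ by (P2), and $T/h\ge Lm/(16R)$ by (4). Apply Lemma 1 with $B=2h$. Both claims follow from
$$\delta M\ \ge\ \frac1{24}\min\Big\{\frac T2,\ \frac{CLm}{32R}\Big\}.\qquad\square$$

**Remark 1 (Asymmetric rules).** Theorem 1 also holds for every rule $\hat p_t=F_t(\tilde L_{t-1})$, symmetric or not. Relabeling the experts does not change $\mathsf{Reg}$, and averaging over all relabelings cannot increase it. The averaged rule is tie-respecting. Nonuniform priors and fixed tie-breaking orders therefore do not help.

### 3.2 Fundamental limits of order-blind learners

An order-blind learner can defeat the preceding construction, because it can count the downward steps of each expert. We hide these counts in random noise. The following lemma shows that an upward step together with a downward step is almost indistinguishable from two rounds of noise.

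**Lemma 2 (Hiding opposite steps).** *Let $\mu=\frac12(\mu^++\mu^-)$ be a mixture of probability distributions. Form one multiset from $r$ draws from $\mu$, $b$ draws from $\mu^+$ and $b$ draws from $\mu^-$. Form another from $r+2b$ draws from $\mu$. If all draws are independent, the laws of the two multisets are within total variation distance $b/(r+1)$.*

*Proof.* First let $b=1$ and $n=r+2$. Generate each draw from $\mu$ by tossing a fair coin to choose $\mu^+$ or $\mu^-$. Given the total number $X$ of draws from $\mu^+$, the two multisets have the same law. In the first experiment $X\sim1+\mathrm{Bin}(n-2,\frac12)$, and in the second $X\sim\mathrm{Bin}(n,\frac12)$. The ratio of these probabilities at $x$ is
$$\frac{4x(n-x)}{n(n-1)}\le1+\frac1{n-1}.$$
The distance is therefore at most $1/(r+1)$. For general $b$, replace the pairs one at a time. Adjoining common independent draws does not increase the distance. □

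**Theorem 2 (Order-blind lower bound).** *Let $L\le T$ and $\sqrt{L\ln K}\le R\le L/10^4$, with $L>0$, and put $N:=\min\{K,\lfloor L/(5000R)\rfloor\}$. If an order-blind learner satisfies $\mathsf{Reg}(L,0)\le R$, then for every $C>0$,*
$$\mathsf{Reg}(L,C)\ \ge\ c\min\Big\{T,\ CN\,\frac{\ln K}{\ln N}\Big\}-2R.$$
*If $C\ge L$, the same lower bound, without the term $-2R$, holds for $\mathsf{Reg}(0,C)$.*

*Proof.* **Construction.** Note that $N\ge2$. Decreasing $L$ to $5000NR$ preserves the hypotheses and the value of $N$, so assume $L=5000NR$. Set
$$\varepsilon:=\frac L{4T},\qquad d:=\Big\lfloor\frac{\ln K}{\ln N}\Big\rfloor,\qquad H:=\Big\lceil\frac{16R}{\varepsilon d}\Big\rceil,\qquad W:=24NH.$$
From $R^2\ge L\ln K$ we get $R\ge5000N\ln K\ge Nd$. Since $NR/\varepsilon=T/1250$, it follows that
$$H\ge16N,\qquad16R\le\varepsilon dH\le17R,\qquad\frac T{80}\le dNH\le\frac T{50}.\tag{5}$$

Label $N^d\le K$ experts by the words $(k_1,\dots,k_d)\in[N]^d$. Draw $J_1,\dots,J_d$ independently and uniformly from $[N]$, and let $k^*:=(J_1,\dots,J_d)$. There are $d$ consecutive stages. A labeled expert is *alive* in stage $s$ if its word begins with $J_1,\dots,J_{s-1}$.

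Each round of stage $s$ uses a sign vector $\xi_t\in\{-1,1\}^N$. An alive expert has noisy loss $\varepsilon(1-\xi_t[k_s])$, and every other expert has noisy loss $\varepsilon$. Let $\mu$ be uniform on $\{-1,1\}^N$, and let $\mu_i^\pm$ be $\mu$ conditioned on $\xi[i]=\pm1$.

In each stage, draw a new $\tau$ uniformly from $\{W,\dots,2W-1\}$. Then draw the sign vectors independently as follows:

1. Draw $\tau$ vectors from $\mu$.
2. For $i=1,\dots,J_s-1$, draw $H$ vectors from $\mu_i^+$ (*ascent $i$*), followed by $H$ vectors from $\mu_i^-$ (*descent $i$*).
3. Draw $H$ vectors from $\mu_{J_s}^+$ (*ascent $J_s$*).

A stage lasts at most $2W+2NH=50NH$ rounds, so all stages fit within the horizon by (5). Any remaining rounds have zero noisy losses.

For $i<J_s$, mark the alive experts with $k_s=i$ throughout ascent $i$. These experts are not alive in later stages. Thus each expert is marked at most $H$ times, and $k^*$ is never marked.

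**An ascent and its descent almost cancel.** Fix a stage $s$ and condition on everything in the earlier stages. Let $q_t[i]\in[0,1]$ be the learner's total probability on alive experts with $k_s=i$. By order-blindness, $q_t$ is a function of the multiset of sign vectors drawn so far in this stage. The noisy regret against $k^*$ in round $t$ is
$$\varepsilon\big(\xi_t[J_s]-\langle q_t,\xi_t\rangle\big).\tag{6}$$

Let $\varphi_i(r,x,b)$ be the expected value of $q[i]$ after the following independent draws, in any order:

- $r$ draws from $\mu$;
- $H$ draws from each of $\mu_{i'}^+$ and $\mu_{i'}^-$, for every $i'<i$;
- $x$ draws from $\mu_i^+$ and $b$ draws from $\mu_i^-$.

Define
$$f_i(x):=\mathbb E_\tau\varphi_i(\tau,x,0),\qquad U_i:=\sum_{x=0}^{H-1}f_i(x),\qquad D_i:=\sum_{b=0}^{H-1}\mathbb E_\tau\varphi_i(\tau,H,b).$$
Given any value $J_s\ge i$, the expected sum of $q_t[i]$ over ascent $i$ is $U_i\in[0,H]$. Given any value $J_s>i$, its expected sum over descent $i$ is $D_i$.

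Since $\mu=\frac12(\mu_i^++\mu_i^-)$ and $\tau\ge W$, Lemma 2 gives
$$\varphi_i(\tau,H,b)\ \ge\ \varphi_i(\tau+2b,H-b,0)-\frac bW.$$
The laws of $\tau+2b$ and $\tau$ are within total variation distance $2b/W$. Hence $\mathbb E_\tau\varphi_i(\tau,H,b)\ge f_i(H-b)-3b/W$. Summing over $b$ and using (5),
$$U_i-D_i\ \le\ f_i(0)-f_i(H)+\frac{3H^2}{2W}\ \le\ 1+\frac H{16N}\ \le\ \frac H{8N}.\tag{7}$$

**Regret and marked probability in one stage.** Put
$$\Delta_s:=H-\frac1N\sum_{i=1}^NU_i\ \ge\ 0.$$
This is the expected part of the final ascent that the learner misses.

Given $\tau$, $J_s$ and the past, the mean of $\xi_t$ is $0$ in step 1, the unit vector $e_i$ in ascent $i$, and $-e_i$ in descent $i$. Also $\Pr(J_s>i)=1-i/N$, and these probabilities sum to $(N-1)/2$. By (6) and (7), the expected noisy regret of the stage is
$$\varepsilon\Big(H-\frac1N\sum_iU_i-\sum_i\Big(1-\frac iN\Big)(U_i-D_i)\Big)\ \ge\ \varepsilon\Big(\Delta_s-\frac H{16}\Big).\tag{8}$$
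The expected contribution of the stage to $M$ is
$$\sum_i\Big(1-\frac iN\Big)U_i\ \ge\ \frac{(N-1)H}2-\sum_i(H-U_i)\ \ge\ \frac{NH}4-N\Delta_s.\tag{9}$$

**Deriving the lower bound.** Remove the conditioning and let $\Delta:=\sum_s\mathbb E\Delta_s\ge0$. By Lemma 1, $\rho\le R$ for every realization. Summing (8) over the stages gives
$$R\ \ge\ \mathbb E\rho\ \ge\ \varepsilon\Big(\Delta-\frac{dH}{16}\Big).$$
Together with (5), this implies $\Delta\le dH/8$ and $\mathbb E\rho\ge-2R$. Summing (9) then gives $\mathbb EM\ge dNH/8$.

Apply Lemma 1 with $B=H$ to each realization and take expectations. By (5),
$$\delta\,\mathbb EM\ \ge\ \min\Big\{\frac T{1280},\ \frac{CNd}8\Big\}.$$
Since $d\ge\ln K/(2\ln N)$, both claims follow. □

### 3.3 Consequences for known and unknown C

We first let the learner be tuned to both $C$ and $L$.

**Corollary 1 (Known budget).** *Let $C,L\ge1$ and $T\ge L+C\log_2K$.*

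*(a) If $K\ge16T^2$, the infimum of $\mathsf{Reg}(L,C)$ over tie-respecting learners is*
$$\Theta\big(\sqrt{CL\ln K}+C\ln K\big),$$
*and fixed-rate EWA attains this order.*

*(b) If $K\ge\sqrt L$, every order-blind learner satisfies*
$$\mathsf{Reg}(L,C)=\Omega\Big(\sqrt{\frac{CL\ln K}{\ln(2L)}}+C\ln K\Big).$$

*Proof.* The upper bound is (2) with $\eta=\sqrt{\ln K/(C(L+C))}$.

For the lower bounds, write $R_*:=\mathsf{Reg}(L,C)$ and $R:=\max\{R_*,\sqrt{L\ln K},\ln K\}$. Then $\mathsf{Reg}(L,0)\le R$. By (3), $R=O(R_*)$ and $R_*\ge cC\ln K$. If $R>L/10^4$, these facts give $R_*^2=\Omega(CL\ln K)$, and we are done.

Otherwise the theorems apply. In case (a), $\ln(K/T)\ge\frac12\ln K$, so Theorem 1 gives
$$R_*=\Omega(\min\{T,\ CL\ln K/R_*\}).$$
In case (b), $L/(5000R)\le\sqrt L\le K$, so $L/(10^4R)\le N\le L$. Moving $2R$ to the left in Theorem 2 gives
$$R_*=\Omega(\min\{T,\ CL\ln K/(R_*\ln(2L))\}).$$
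Since $T\ge\sqrt{CL\ln K}$, the claims follow. □

When $C$ is unknown, one learner must handle both clean and corrupted data. For $\sqrt{L\ln K}\le R\le L$, bound (2) with $\eta=\ln K/R$ gives

$$\mathsf{Reg}(L,C)=O\Big(R+\frac{CL\ln K}R\Big)\qquad\text{for all }0\le C\le L.\tag{10}$$

For $K\ge16T^2$, $L\le T$ and $R\le L/10^4$, Theorem 1 matches the second term of (10) whenever that term is at most $T$. Two values of $R$ are of particular interest.

**Corollary 2 (Unknown budget).** *Let $a,C\ge1$, $L\ge10^8a^2\ln^2K$ and $T\ge CL$.*

*(a) If $K\ge16T^2$, every tie-respecting learner with $\mathsf{Reg}(L,0)\le a\sqrt L\ln K$ has $\mathsf{Reg}(L,C)=\Omega(C\sqrt L/a)$.*

*(b) If $K\ge16T^2$ and $L=C$, every tie-respecting learner with $\mathsf{Reg}(L,0)\le a\sqrt{L\ln K}$ has risk $\mathsf{Reg}(0,C)=\Omega(C^{3/2}\sqrt{\ln K}/a)$.*

*(c) If $K\ge\sqrt C$ and $L=C$, every order-blind learner with $\mathsf{Reg}(L,0)\le a\sqrt{L\ln K}$ has risk $\mathsf{Reg}(0,C)=\Omega\big(C^{3/2}\sqrt{\ln K}/(a\ln C)\big)$.*

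*Proof.* Let $R$ be the assumed clean bound. In each case $\ln K\ge1$, so $\ln K\le\sqrt{L\ln K}\le R\le L/10^4$ and $T\ge CL\ln K/R$. Parts (a) and (b) follow from Theorem 1. Part (c) follows from Theorem 2, where $C/(10^4R)\le N\le C$. □

The hypothesis of (a) is the guarantee of Anonymous (2026, Theorem 5) at $C=0$. Parts (b) and (c) apply to self-confident EWA. They show that its $C^{3/2}$ behavior is forced by its clean guarantee, and is shared by every learner in either class with that guarantee. By (10), the exponent $3/2$ cannot be increased.

**Remark 2 (The doubling algorithm).** The restarting algorithm of Anonymous (2026, Theorem 5) is in neither class, but it inherits part (a). Let $L$ be a power of two, and begin with $L$ rounds in which all losses equal one. The algorithm then restarts and runs EWA with rate $L^{-1/2}$ until the smallest cumulative noisy loss reaches $2L$. Our instance adds at most $L/2$ to each expert's noisy loss, so it fits within this epoch. Under the conditions of (a), with $a$ a suitable constant, the algorithm has regret $\Omega(C\sqrt L)$ on a sequence whose best expert loses at most $2L$.

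**Remark 3 (Polynomial schedules).** Consider $\hat p_{t+1}[k]\propto\exp(-\eta_t\tilde L_t(k))$ with $\eta_t=(1+\min_k\tilde L_t(k))^{-\gamma}$, for a fixed $0\le\gamma<1$. For nonincreasing rates and losses in $[0,b]$, the clean regret is at most $\ln K/\eta_{T-1}+\frac{b^2}8\sum_{t<T}\eta_t$ (see de Rooij et al., 2014).

The proof of Theorem 1 uses the clean guarantee only for $b=L/(2T)$. For a large integer $C$, we may therefore take $L=C$, $T=C^2$, $K=16C^4$ and $R=(1+C)^\gamma\ln K+1$. The risk is then $\Omega(C^{2-\gamma})$. For these schedules, Anonymous (2026, Corollary 1) obtains every exponent below $\min\{3/2,2-\gamma\}$, using only $C/2$ experts.

### 3.4 Avoiding the lower bounds by using order

It remains to verify that the bounds above separate the two classes from general learners. We use AdaHedge (de Rooij et al., 2014) as a subroutine. For losses $z_t\in[0,9]^K$ and any expert $k$ with $Z=\sum_tz_t[k]$, it guarantees

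$$\sum_t\langle\hat p_t,z_t\rangle\le Z+O\big(\sqrt{Z\ln K}+\ln K\big).\tag{11}$$

Following the binning scheme of Jin et al. (2023), we penalize an expert during its first few visits to each dyadic probability level.

**Algorithm 1** (AdaHedge with first-visit penalties)

*Input:* $G_0\ge1$. Put $n=\lceil\log_2K\rceil$ and $P_0=0$. Set $u(k,j)=0$ for $k\in[K]$ and $0\le j<n$.

For $t=1,\dots,T$:

1. Play the distribution $\hat p_t$ proposed by AdaHedge. Set $G_t=G_0+P_{t-1}/(2n)$ and $b_t=0\in\mathbb R^K$.
2. Say that cell $(k,j)$ is *visited* if $2^{-j-1}<\hat p_t[k]\le2^{-j}$. For each visited cell with $u(k,j)<G_t$, set $b_t[k]=1$ and increase $u(k,j)$ by one.
3. Set $P_t=P_{t-1}+\langle\hat p_t,b_t\rangle$, and give AdaHedge the loss $z_t=\tilde\ell_t+8b_t$.

**Proposition 1.** *For all $T$, $L$ and $C$, Algorithm 1 satisfies*
$$\mathsf{Reg}(L,C)=O\Big(\sqrt{L\ln K}+G_0\ln K+C\ln K\cdot\ln\Big(e+\frac C{G_0}\Big)\Big).$$

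*Proof.* Let $P:=P_T$, and let $k^*$ be a best expert, with true loss $L^*\le L$. Every expert is penalized at most $n(G_T+1)\le2nG_0+P/2$ times. Thus (11) applies to $k^*$ with $Z\le L^*+C+16nG_0+4P$. The left side of (11) equals the learner's noisy loss plus $8P$. Using $O(\sqrt{P\ln K})\le2P+O(\ln K)$, we obtain
$$\sum_t\langle\hat p_t,\tilde\ell_t\rangle\le L^*-2P+O\big(\sqrt{L\ln K}+C+G_0\ln K\big).\tag{12}$$

We next bound the discrepancy $\sum_{t,k}\hat p_t[k]\,|\ell_t[k]-\tilde\ell_t[k]|$. Terms with $\hat p_t[k]\le2^{-n}\le1/K$ contribute at most $C$. A cell $(k,j)$ with $v$ visits contributes at most $2^{-j}\min\{C,v\}$. Call the cell *deficient* if its final counter is less than $\min\{C,v\}$. The other cells contribute at most $\sum_{k,j}2^{-j}u(k,j)\le2P$ in total.

A deficient cell has an unpenalized visit, say in round $t$. At that time its counter is at least $G_t$, so $G_t<C$. Assign the cell to the scale $g\in\{G_0,2G_0,4G_0,\dots\}$ with $g\le G_t<2g$. Only $O(\ln(e+C/G_0))$ scales occur.

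Fix such a scale $g$, and let $t'$ be the last round with $G_{t'}<2g$. Each cell assigned to $g$ was penalized at least $g$ times before round $t'$. Summing over these cells,
$$\sum g\,2^{-j-1}\le P_{t'-1}<4ng.$$
Hence $\sum2^{-j}\le8n$, and the scale contributes at most $8nC$. The discrepancy is therefore at most $C+2P+O(nC\ln(e+C/G_0))$. Adding this to (12) proves the claim. □

For known $C\ge1$, the choice $G_0=C$ matches (3), and so avoids the product in Corollary 1. The choice $G_0=1$ requires no prior knowledge. It gives clean regret $O(\sqrt{L\ln K}+\ln K)$ together with risk $O((C+1)\ln(e+C)\ln K)$. For large $C$, Corollary 2 rules out this combination in both classes.

## 4 Conclusion

Fixed-rate EWA is minimax optimal without corruption, and also in the realizable problem with a known budget. When corruption and misspecification occur together, its regret contains a product of the two. We showed that, with enough experts and rounds, this product persists for every tie-respecting learner and every order-blind learner. A learner that removes it must use the order of its observations, and must sometimes distinguish experts with identical cumulative losses.

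Three questions remain. For order-blind learners, the upper and lower bounds differ by a factor of at most $O(\sqrt{\log L})$. For general tie-respecting learners, our construction needs $K\ge16T$, and we do not know the rate for smaller $K$. Finally, methods with a separate history-dependent learning rate for each expert may lie outside both classes, and our results do not determine their robustness.
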